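# Fast Adaptation Can Destabilize Delay-Adaptive Control of First-Order Hyperbolic PIDEs

Claude

*Autonomous unpublished manuscript*

**Summary.** The stability theorems for Lyapunov-based delay-adaptive predictor feedback assume a small adaptation gain. We show that this assumption cannot be dropped. For the controller of Wang, Qi and Krstic, we construct two families of plants and delay bounds in which every sufficiently large gain causes exponential growth from an $L^\infty$-open set of initial states, even if the estimate starts at the true delay. The first family has short delays and shows that the inverse-square dependence of the published gain bound on the kernel size is optimal. The second has any prescribed delay $D$, a large open-loop growth rate $p$, and an uncertainty interval of width of order $e^{-pD}$. Its thresholds for regulation and for divergence both equal $e^{-2pD}$ up to powers of $p$. We also give a third-order ODE for which the corresponding finite-dimensional design diverges.

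**Keywords:** first-order hyperbolic PIDE, delay-adaptive control, adaptation gain, instability, relay oscillation

## 1 Introduction

Backstepping stabilizes first-order hyperbolic partial integro-differential equations (PIDEs) in finite time, and it compensates an input delay by treating it as a transport equation [2]. If the state of that equation is measured, an unknown delay can be estimated online. Krstic and Bresch-Pietri introduced this design for linear ODEs [3]. It was later extended to uncertain and nonlinear plants [4, 5] and to approximate predictors [6]. Wang, Qi and Krstic [1] obtained global stability for hyperbolic PIDEs.

These works use a logarithmic Lyapunov functional, as in [7, 8], and require the adaptation gain $\theta$ to be small. In [1] the condition is

$$
\theta<\theta^*=\frac{\min\{\underline D,\,b_1-2\overline D\}\min\{1,b_1\}}{2b_1^2L^2},\tag{1}
$$

where $\underline D,\overline D$ bound the delay, $b_1$ is a Lyapunov weight, and $L$ bounds the kernels of the target system.

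There are reasons to suspect that (1) is an artifact of the proof. Classical Lyapunov update laws were introduced to remove the high-gain instability of the MIT rule [9], and their familiar instabilities require unmodeled dynamics or disturbances [10]. Moreover, the simulation in [1] converges with $\theta=0.021$, although its data ($\underline D=0.1$, $b_1>8$, $L\ge2$) give $\theta^*<2\cdot10^{-4}$. The batch identifier of [11] needs no gain restriction, but it is a different estimator. We know of no earlier result deciding whether the Lyapunov delay estimator needs one.

In this paper we prove that it does. At high gain the estimate acts as a relay with hysteresis and jumps between its two bounds. Its mean differs from the true delay, and this bias drives a growing mode that sustains the switching. The tools are classical: the reduction of a hyperbolic PDE to an integral delay equation [12], relay oscillations [13], averaging of a fast dither [14], and renewal asymptotics [15].

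The contributions are as follows.

(1) For a family with short delays and $b_1\le1$, the thresholds for regulation and for divergence are both of order $1/(b_1DL^2)$. The power of $L$ in (1) therefore cannot be improved.

(2) For every delay $D$, we give a family with open-loop growth rate $p\to\infty$ in which both thresholds are $e^{-2pD+O(\log p)}$.

(3) For every delay, we give a third-order linear ODE and delay bounds for which the design of [3, 5], with two-sided projection, diverges at all large gains.

In each example the delay bounds are chosen together with the plant, and the true delay is not their midpoint. We do not claim that large gains destabilize every plant.

Sections 2 and 3 describe the plant and the adaptive controller. Section 4 states and proves the two main theorems. Section 5 treats the ODE, and Section 6 concludes.

**Notation.** The $L^2(0,1)$ norm is $\|\cdot\|$, convolution on $[0,\infty)$ is $*$, and the Laplace transform is $\mathcal L$. We write $|\xi|_t=\operatorname{ess\,sup}_{s\le t}|\xi(s)|$. Positive constants $c,C$ may change from line to line.

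## 2 Problem statement and nominal controller

We take the plant of [1] with Volterra coefficient $f=0$:

$$
u_t=u_x+g(x)u(0,t),\quad u(1,t)=v(0,t),\qquad Dv_t=v_x,\quad v(1,t)=U(t),\tag{2}
$$

for $x\in(0,1)$. Here $g\in C^2[0,\infty)$ vanishes on $[1,\infty)$. Let $h$ solve $h=g+g*h$, and set

$$
w=u+h*u,\qquad \phi(s,t)=\int_0^1g(s+1-y)w(y,t)\,dy,\qquad F=\phi+h*\phi,
$$

with convolutions in the first variable. For a candidate delay $a$, define

$$
z^a(x,t)=v(x,t)+F(ax,t)+a\int_0^xh(a(x-y))v(y,t)\,dy.\tag{3}
$$

The inverse transformation is

$$
u=w-g*w,\qquad v(x,t)=z^a(x,t)-\phi(ax,t)-a\int_0^xg(a(x-y))z^a(y,t)\,dy.\tag{4}
$$

Its kernels solve the inverse kernel equations of [1], so $(w,z^a)$ are the backstepping variables used there.

Differentiation gives $w_t=w_x$, $w(1,t)=z^a(0,t)$ and $F_t=F_s+h(s)v(0,t)$. Hence

$$
Dz^a_t=z^a_x-(D-a)P_1^a,\qquad P_1^a(x,t)=-F_s(ax,t)-h(ax)v(0,t).\tag{5}
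$$

We also need

$$
P_2^a(x,t):=-\partial_az^a=-xF_s(ax,t)-\int_0^x\big(sh(s)\big)'\Big|_{s=a(x-y)}v(y,t)\,dy.\tag{6}
$$

The nominal controller imposes $z^D(1,t)=0$ and brings the state to zero by time $1+D$.

## 3 The delay-adaptive feedback

### 3.1 Target system and update law

Bounds $0<\underline D<D<\overline D$ are known. Let $\hat D(t)\in[\underline D,\overline D]$ be the estimate and $\tilde D=D-\hat D$. Write $z,P_1,P_2$ for the quantities above at $a=\hat D(t)$. The controller of [1] chooses $U(t)$ so that $z(1,t)=0$, which gives

$$
w_t=w_x,\quad w(1,t)=z(0,t),\qquad Dz_t=z_x-\tilde DP_1-D\dot{\hat D}P_2,\quad z(1,t)=0.\tag{7}
$$

With $b_1>2\overline D$ and $N=\frac12\int_0^1(1+x)(w^2+b_1z^2)\,dx$, the update law is

$$
\dot{\hat D}=\theta\,\mathrm{Proj}_{[\underline D,\overline D]}\{\tau\},\qquad \tau=-\frac{b_1\int_0^1(1+x)zP_1\,dx}{1+N}.\tag{8}
$$

The projection returns zero at an endpoint where its argument points outward, and returns the argument otherwise.

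**Remark 1.** The arXiv version of [1] prints the denominator as $N$, while its Lyapunov functional corresponds to $1+N$. Our divergence proofs use only an upper bound on the denominator, so they cover both readings.

### 3.2 Scalar form and well-posedness

By (5), $z^D$ satisfies a pure transport equation. The state is therefore described by one scalar signal $\xi$:

$$
z^D(x,t)=\xi(t-D+Dx),\qquad w(x,t)=\xi(t-D-1+x).\tag{9}
$$

The correspondence between $(u,v)(t)$ and $\xi|_{[t-1-D,t]}$ is a linear isomorphism in both $L^2$ and $L^\infty$. Let $\bar P_2$ be the average of $P_2^a$ over $a$ between $\hat D(t)$ and $D$. Integrating (6) in $a$ and using $z(1,t)=0$ gives

$$
z(x,t)=\xi(t-D+Dx)+\tilde D(t)\bar P_2(x,t),\qquad \xi(t)=-\tilde D(t)\bar P_2(1,t).\tag{10}
$$

The last expression is an $L^2$-bounded linear functional of the state, Lipschitz in $\hat D$. Also $\tau=\tau_0+\tau_1\xi(t-D)$, where $\tau_0,\tau_1$ are Lipschitz on bounded sets of states and estimates. The solution of the projected equation depends on its forcing in a Lipschitz way from $L^1$ to the supremum norm.

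A contraction argument thus gives a unique local solution for $L^2$ data, with $\hat D$ absolutely continuous. The linear bound in (10) makes the solution global and makes $\xi$ locally bounded on $[0,\infty)$.

## 4 The critical adaptation gain of the closed-loop system

Call a gain *regulating* if $\|u(t)\|+\|v(t)\|\to0$ for every initial state and estimate.

Say that the loop *diverges beyond* $\theta_1$ if there are a nonempty open set $\mathcal O\subset L^\infty(0,1)^2$ and constants $c,\lambda>0$ with the following property. Whenever

$$
\theta\ge\theta_1,\qquad R\ge\sqrt{\theta_1/\theta},\qquad (u_0,v_0)\in R\mathcal O,\qquad \hat D(0)\in[\underline D,\overline D],
$$

we have $\|u(t)\|\ge cRe^{\lambda t/2}$ for all $t\ge0$, and $\hat D$ visits both bounds at arbitrarily late times.

Put $\Delta=\overline D-\underline D$ and $\beta=(D-\underline D)/\Delta$. Throughout, $\beta\in(0,1)\setminus\{\frac12\}$ is fixed. A *profile* is a function $G(r)=(r-r_0)_+^nH(r)$, where $0<r_0<1$, $n\ge4$ is an integer, $H\in C^\infty(\mathbb R)$, $H(r_0)>0$, and $H=0$ on $[1,\infty)$.

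**Theorem 1.** Fix a profile $G$ and a number $\gamma$ with the sign of $\beta-\frac12$ and sufficiently large modulus. There are $D_0,C>0$, depending only on $G,\beta,\gamma$, such that the following holds whenever $\overline D\le D_0$ and $b_1>2\overline D$. For $g=\gamma G/\Delta$ and $L=\max|g'|$, every gain below $\theta_0$ is regulating and the loop diverges beyond $\theta_1$, where

$$
\theta_0=\frac1{16\,b_1DL^2},\qquad \theta_1=\frac{C(1+b_1)}{b_1DL^2}.
$$

For these plants $L$ is exactly the constant in (1). Letting $\Delta\to0$ with $D$ and $b_1$ fixed sends $L\to\infty$ and keeps $\theta_1/\theta^*$ bounded.

**Theorem 2.** Fix any $D>0$ and $b_1>2D$. There are $\Psi\in C^3[0,\infty)$, vanishing on $[1,\infty)$, and $c,C>0$ such that the following holds for all large $p$. The plant with $g=p\Psi-\Psi'$ has dominant open-loop eigenvalue $p$. For some $\Delta\in[ce^{-pD},Ce^{-pD}]$, every gain below $\theta_0$ is regulating and the loop diverges beyond $\theta_1$, where

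$$
\theta_0=c\,p^{-5}e^{-2pD},\qquad \theta_1=C\,p\,e^{-2pD}.
$$

The proofs have four steps.

- We extract a regulation criterion from the Lyapunov argument of [1].
- We show that a perturbed scalar model of the update law produces an approximate square wave.
- We show that this wave and a growing state sustain each other for all time.
- We reduce each family of plants to that model.

### 4.1 Regulation under slow adaptation

Let $W=\frac D2\|w\|^2+\frac{b_1}2\|z\|^2+(\frac{b_1}2-D)z(0,t)^2$.

**Lemma 1.** Suppose that $4\theta_0b_1^2D\|z\|^2\|P_1\|\|P_2\|\le NW$ for all states and estimates. Then every $\theta\in(0,\theta_0)$ is regulating.

*Proof.* Take $V=D\log(1+N)+\tilde D^2/(2\theta)$. The transport energy identities for (7), together with $\tilde D(\tau-\mathrm{Proj}\{\tau\})\le0$, give

$$
(1+N)\dot V\le-W+\frac{4\theta b_1^2D\|z\|^2\|P_1\|\|P_2\|}{1+N}\le-\Big(1-\frac\theta{\theta_0}\frac N{1+N}\Big)W.\tag{11}
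$$

So $N$ is bounded and $W$ is integrable. By (4) and (9), $\xi\in L^2(0,\infty)$, and the state tends to zero. ∎

### 4.2 Relay oscillation of the estimate

The normalized estimate is $E=(\hat D-\underline D)/\Delta\in[0,1]$, so that $\tilde D=\Delta(\beta-E)$. Two sets of data will occur:

| Case | $k(r)$ | $\alpha$ | $\sigma(\beta)$ |
|---|---|---|---|
| I | $\frac23(2-r)\mathbf 1_{[0,1]}(r)$ | $5/9$ | $2-\sqrt{1+4\beta/3}$ |
| II | $e^{-r}$ | $1/2$ | $\log(1+1/\beta)$ |

In both cases $k$ is a nonincreasing probability density. Define $\sigma_0=\sigma(\beta)$, $\sigma_1=\sigma(1-\beta)$, and

$$
d=\frac{\sigma_1}{\sigma_0+\sigma_1},\qquad m=\beta-d=\frac{\beta\sigma(\beta)-(1-\beta)\sigma(1-\beta)}{\sigma_0+\sigma_1}.
$$

The function $\beta\sigma(\beta)$ is strictly increasing. In Case I its derivative is $(1+4q-3q^2)/(2q)>0$, where $q=\sqrt{1+4\beta/3}\in[1,\sqrt{7/3}]$. In Case II its derivative is $\log(1+1/\beta)-1/(1+\beta)>0$. Thus $m$ is nonzero and has the sign of $\beta-\frac12$.

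**Lemma 2.** Let $E:[0,T)\to[0,1]$ be locally absolutely continuous, extended by zero to negative times. Put $Y=k*E$ and $S=\alpha E+(1-\alpha)\beta-Y$. Suppose that almost everywhere

$$
E'=\Gamma(t)\,\mathrm{Proj}_{[0,1]}\{S+\rho\},\qquad \Gamma\ge\eta^{-2},\qquad|\rho|\le\eta.
$$

If $\eta$ is small enough, then $E$ takes both values $0$ and $1$ in every subinterval of length $C$, and

$$
\Big|\int_s^t(E-d)\Big|\le C\big(1+\eta(t-s)\big),\qquad0\le s\le t<T.
$$

The constant and the bound on $\eta$ depend only on $\beta$.

*Proof.* Put $c_0=(1-\alpha)\beta>0$ and $c_1=c_0+\alpha<1$. In Case I,

$$
Y'=\tfrac23\Big[2E(t)-E(t-1)-\int_0^1E(t-r)\,dr\Big],
$$

and in Case II, $Y'=E-Y$. For any history with values in $[0,1]$, these formulas give

$$
|Y'|\le2,\qquad Y'\ge\tfrac12(1-Y)-2(1-E).\tag{12}
$$

In Case I we used $1-Y\le\frac43\int_0^1(1-E(t-r))\,dr$.

*One phase.* Suppose $S(t_0)\ge2\eta$ and $Y(t_0)\le c_0+2\eta$. This holds at $t_0=0$ for every $E(0)$. While $E<1$ and $S>3\eta/2$, we have $E'\ge1/(2\eta)$ and hence $S'>0$. So $E$ reaches $1$ within time $2\eta$.

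It stays there while $Y<c_1-\eta$, since then $S>\eta$. By (12), $Y$ reaches $c_1-\eta$ at a time $t_1\le t_0+C$.

Let $t_2$ be the first later time at which $S=-2\eta$. Until then, the identity

$$
\alpha(1-E)=c_1-Y-S
$$

gives $Y\le c_1+2\eta$. It also gives $1-E\le4\eta/\alpha$ as long as $Y\ge c_1-2\eta$. Under that condition (12) yields $Y'\ge(1-c_1)/4$, so the condition persists. Consequently $t_2-t_1=O(\eta)$ and $|Y(t_2)-c_1|\le2\eta$.

We call $[t_0,t_2]$ an upper phase. On it, $E=1$ outside a set of measure $O(\eta)$.

The substitution $(E,Y,\beta)\mapsto(1-E,1-Y,1-\beta)$ changes $S$ into $-S$. Hence a lower phase starts at $t_2$. On it $E=0$ outside a set of measure $O(\eta)$, and it ends with $S=2\eta$ and $|Y-c_0|\le2\eta$. The phases therefore alternate up to time $T$.

*Lengths of the phases.* In Case II, an upper phase other than the first has a length $s$ satisfying $1-c_1=(1-c_0)e^{-s}+O(\eta)$. Thus $s=\sigma_1+O(\eta)$.

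In Case I let $\Phi(s)=\int_0^sk$. Then $\Phi(\sigma_1)=c_1$, $\sigma_1>0.4$ and $\sigma_0+\sigma_1>1.4$. Assume inductively that the preceding lower phase has length $\ell\ge\sigma_0-0.1$. For the first upper phase take $\ell=\infty$. During the upper phase,

$$
\Phi(s)-O(\eta)\le Y(t_0+s)\le\Phi(s)+1-\Phi(s+\ell)+O(\eta).
$$

The function $\Phi(s)+1-\Phi(s+\ell)$ is nondecreasing and equals $\Phi(s)$ for $s\ge\sigma_1-0.2$. So the phase cannot end before $s=\sigma_1-0.2$, and its length satisfies $\Phi(s)=c_1+O(\eta)$. Again $s=\sigma_1+O(\eta)$, with a constant independent of the phase.

By symmetry, lower phases have length $\sigma_0+O(\eta)$ in both cases, which also closes the induction. Each complete cycle after the first therefore contributes $O(\eta)$ to $\int(E-d)$. Summing over cycles proves the lemma. ∎

### 4.3 Growth of the state

The mean estimation error is approximately $m\Delta$. We first arrange that this bias produces a dominant real mode.

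**Lemma 3.** Let $G$ be a real $C^1$ function vanishing on $(-\infty,0]$, with $G,G'$ bounded. Suppose

$$
\mathcal LG(s)=c_Ge^{-r_0s}s^{-n-1}\big(1+O(1/|s|)\big),\qquad\operatorname{Re}s\ge1,
$$

where $c_G>0$, $r_0\ge0$ and $n\ge1$. Fix $r_1\ge0$ and let $\kappa(r)=\gamma G'(r-r_1)$. If $m\gamma>0$ is large enough, then $1-m\mathcal L\kappa$ has a simple zero $\lambda>0$ and no other zero in $\operatorname{Re}s\ge\lambda$.

Every profile satisfies the hypothesis, by integration by parts.

*Proof.* For large $\operatorname{Re}s$, write

$$
m\mathcal L\kappa(s)=m\gamma c_Ge^{-(r_0+r_1)s}s^{-n}e^{\vartheta(s)}.
$$

Here $\vartheta=O(1/|s|)$ is analytic, real on the real axis, and independent of $\gamma$. On $\operatorname{Re}s=x$, Cauchy's estimates give $\vartheta'=O(x^{-2})$ and $\vartheta''=O(x^{-3})$. Since $\operatorname{Re}\vartheta(x+i\omega)$ is even in $\omega$,

$$
\operatorname{Re}\vartheta(x+i\omega)-\vartheta(x)\le\frac Cx\min\Big\{1,\frac{\omega^2}{x^2}\Big\}<\frac n2\log\Big(1+\frac{\omega^2}{x^2}\Big)
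$$

for $\omega\ne0$ and $x\ge x_0$, with $x_0$ large. So on each such vertical line, $|m\mathcal L\kappa|$ is maximal only at the real point. On $[x_0,\infty)$ the function $m\mathcal L\kappa$ is positive, has negative derivative, and tends to zero. It suffices to choose $\gamma$ with $m\mathcal L\kappa(x_0)>1$. ∎

Fix such a $\kappa$, and assume that it is Lipschitz with $|\kappa(r)|+|\kappa'(r)|\le Ce^{-r/2}$. For a signal $\xi$ on $\mathbb R$, put

$$
\mu(t)=\int_0^\infty\kappa(r)\xi(t-r)\,dr,\qquad t\ge0.
$$

**Proposition 1.** There is $\eta\in(0,\frac14)$, depending only on $\kappa$, $\beta$ and the case, such that the following holds for $0<\varepsilon\le\eta^2$. Let $\xi$ be locally bounded and let $E:[0,\infty)\to[0,1]$ be locally absolutely continuous. Suppose that for almost every $t\ge0$,

$$
|\xi(t)-(\beta-E(t))\mu(t)|\le\eta|\xi|_t,\tag{13}
$$

$$
\varepsilon\dot E=\Gamma\,\mathrm{Proj}_{[0,1]}\Big\{\mu\int_0^{\eta/\varepsilon}k(r)\xi(t-\varepsilon r)\,dr-\alpha(\beta-E)\mu^2+\rho\Big\},\qquad|\rho|\le\eta|\xi|_t^2,\tag{14}
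$$

with $\Gamma(t)\ge\eta^{-2}/(1+|\xi|_t^2)$. Suppose also that the past satisfies

$$
\|e^{-\lambda s}\xi\|_{L^\infty(-\infty,0)}<2,\qquad\|\xi-me^{\lambda s}\|_{L^1(-\infty,0)}<3\eta,\qquad\|\xi-\beta\|_{L^\infty(-\eta,-\eta\varepsilon)}<\eta.\tag{15}
$$

Then $\mu(t)\ge\frac12e^{\lambda t/2}$ for all $t\ge0$, and $E$ takes both values $0$ and $1$ in every interval of length $C\varepsilon$.

*Proof.* All constants below are independent of $\eta$ and $\varepsilon$.

*Step 1: a renewal estimate.* Set $\mu(s)=e^{\lambda s}$ for $s<0$. Define

$$
y(t)=e^{-\lambda t}\mu(t),\qquad j(r)=m\kappa(r)e^{-\lambda r},\qquad\psi(t)=e^{-\lambda t}\int_0^\infty\kappa(r)(\xi-m\mu)(t-r)\,dr.
$$

Since $\int j=1$ and $y=1$ at negative times, $y-1=j*(y-1)+\psi$ on $[0,\infty)$. Thus $y-1=\psi+J*\psi$, where $J=j+j*J$.

We have $\mathcal Lj=O(1/|s|)$ in $\operatorname{Re}s\ge-\lambda$. By Lemma 3, there is therefore $\nu\in(0,\lambda/2]$ such that the only zero of $1-\mathcal Lj$ in $\operatorname{Re}s\ge-2\nu$ is the simple zero at $0$. The transform of $J-j$ is $(\mathcal Lj)^2/(1-\mathcal Lj)=O(|s|^{-2})$. Shifting the inversion contour gives $J(t)=J_\infty+O(e^{-2\nu t})$. Hence

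$$
|y(t)-y(s)|\le C\sup_{0\le r\le t}e^{-\nu(t-r)}|\psi(r)|,\qquad t-1\le s\le t.\tag{16}
$$

*Step 2: a bootstrap hypothesis.* Fix $\delta\in(0,1)$ with $1+\delta\le e^\nu$. Let $[0,T)$ be the largest interval on which

$$
y(t)>0,\qquad|y(s)-y(t)|\le\delta y(t)\quad\text{for }t-1\le s\le t.\tag{17}
$$

By (15), $y(0)=1+O(\eta)$, so $T>0$. For $0\le t<T$ and $s\le t$, iterating (17) gives

$$
y(s)\le2e^{\nu(t-s)}y(t),\qquad\mu(s)\le2e^{-\lambda(t-s)/2}\mu(t).\tag{18}
$$

Letting $s\uparrow0$ yields $\mu(t)\ge\frac12e^{\lambda t/2}$.

The quantity $Q=\operatorname{ess\,sup}_{s\le t}|\xi(s)|/\mu(s)$ is finite. By (13), (15) and (18), $Q\le\max\{2,1+2\eta Q\}$, so $Q\le2$. It follows that

$$
|\xi|_t\le4\mu(t),\qquad|\dot\mu(t)|\le C\mu(t).\tag{19}
$$

*Step 3: the relay.* Extend $E$ by zero to negative times. Equations (13), (15) and (19) give

$$
\xi(s)=\big(\beta-E(s)+O(\eta)\big)\mu(t)
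$$

for almost every $s\in[t-\eta,t]\setminus[-\eta\varepsilon,0]$. For negative $s$ we used $\mu(t)=1+O(\eta)$, which holds because then $t\le\eta$.

The excluded interval has length $\eta$ in the variable $r$ of (14), and the mass of $k$ beyond $\eta/\varepsilon$ is at most $\eta$. In the time variable $t/\varepsilon$, the expression in braces in (14) is therefore $\mu^2(S+O(\eta))$. Moreover $\Gamma\mu^2\ge\eta^{-2}/20$, by (19) and $\mu\ge\frac12$.

Lemma 2 applies with $C\eta$ in place of $\eta$. It gives the switching assertion on $[0,T)$ and

$$
\Big|\int_s^t(E-d)\Big|\le C\eta(1+t-s),\qquad0\le s\le t<T.\tag{20}
$$

*Step 4: closing the bootstrap.* For $s\ge0$ we have $\xi-m\mu=(d-E)\mu+O(\eta)\mu$. Negative times contribute $O(\eta)$ to $e^{\lambda t}\psi(t)$, by (15). Hence

$$
e^{\lambda t}\psi(t)=\int_0^t\kappa(t-s)\mu(s)(d-E(s))\,ds+O(\eta)\mu(t).
$$

By (18) and (19), both $\kappa(t-s)\mu(s)$ and its $s$-derivative are bounded by $Ce^{-(t-s)/2}\mu(t)$. Integrating by parts against the primitive in (20) gives $|\psi(t)|\le C\eta y(t)$.

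Now (16) and (18) imply $|y(t)-y(s)|\le C\eta y(t)$ for $t-1\le s\le t$. For small $\eta$ this is (17) with $\delta/2$ in place of $\delta$. Since $y$ is continuous on $[0,\infty)$ and bounded away from zero on bounded parts of $[0,T)$, we conclude that $T=\infty$. ∎

We next record how the proposition will be applied. The pasts satisfying (15) form an open set for the norm $\|e^{-\lambda s}\xi\|_{L^\infty}$. This set contains the function equal to $\beta$ on $[-\eta,0]$ and to $me^{\lambda s}$ before. Let $\mathcal O$ be the corresponding open set of initial states under (9).

**Corollary 1.** Suppose $\kappa$ is supported in $[D,D+1]$. Suppose also that, for some $\varepsilon\le\eta^2$, every closed-loop solution with a bounded past satisfies (13) and (14) with

$$
\Gamma\ge\frac\theta{\theta_1}\,\frac{\eta^{-2}}{1+|\xi|_t^2}.
$$

Then the loop diverges beyond $\theta_1$.

*Proof.* The signal $\xi/R$ satisfies (13) and (14) with gain $R^2\Gamma$. This gain is large enough for Proposition 1 because $\theta\min\{1,R^2\}\ge\theta_1$. By (9) and the support condition, $\mu(t)\le C\|w(t)\|\le C\|u(t)\|$. ∎

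### 4.4 Short delays: proof of Theorem 1

Use Case I and $\kappa=\gamma G'$, with $\gamma$ from Lemma 3 and $\eta$ from Proposition 1. Require $D_0\le\min\{r_0,\eta^2\}$. Then $\kappa$ is supported in $[D,D+1]$, and $g=h=0$ on $[0,\overline D]$. Formulas (5) and (6) become

$$
P_1^a=-\int_0^1g'(ax+1-y)w(y,t)\,dy,\qquad P_2^a=xP_1^a.
$$

Thus $\|P_i\|\le L\|w\|$. Since $\|w\|^2\le2N$ and $\|z\|^2\le2W/b_1$, Lemma 1 applies with the stated $\theta_0$.

For divergence, (9) gives

$$
\Delta P_1^a=-\int_0^\infty\kappa(r+ax-D)\xi(t-r)\,dr=-\mu(t)+O(\overline D)|\xi|_t,
$$

with a constant depending only on $\kappa$. Substituting in (10), we get

$$
\xi(t)=(\beta-E)\mu+O(\overline D)|\xi|_t,\qquad z(x,t)=\xi(t-D(1-x))-(\beta-E)x\mu+O(\overline D)|\xi|_t.
$$

With $r=1-x$ and $\int_0^1(1+x)x\,dx=\frac32\cdot\frac59$, it follows that

$$
-\Delta\int_0^1(1+x)zP_1\,dx=\frac32\Big\{\mu\int_0^1k(r)\xi(t-Dr)\,dr-\frac59(\beta-E)\mu^2\Big\}+O(\overline D)|\xi|_t^2.
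$$

For small $D_0$, these relations and (8) give (13) and (14) with

$$
\varepsilon=D,\qquad\Gamma=\frac{3\theta b_1D}{2\Delta^2(1+N)}.
$$

Finally, $N\le C(1+b_1)|\xi|_t^2$ and $\Delta=\max|\kappa|/L$. Corollary 1 gives the stated $\theta_1$. ∎

### 4.5 Arbitrary delays: proof of Theorem 2

Use Case II, any profile $G$, and $\kappa(r)=\gamma G'(r-D)$. Take $\gamma$ from Lemma 3 and $\eta$ from Proposition 1. Fix a smooth $\Psi_0$ with $\Psi_0(0)=1$ that vanishes on $[1,\infty)$, and set

$$
\Psi=\Psi_0+M\gamma G.
$$

We choose $M$ large and then $p$ large depending on $M$. Constants in $O(\cdot)$ are independent of both. Constants in $O_M(\cdot)$ may depend on $M$.

*Step 1: isolating the fast pole.* The open-loop characteristic function is $1-\mathcal Lg(s)=(s-p)\mathcal L\Psi(s)$. The function $s\mathcal L\Psi=1+\mathcal L\Psi'$ is independent of $p$ and tends to $1$ as $\operatorname{Re}s\to\infty$. So $p$ is the dominant eigenvalue when it is large.

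Let $\chi$ solve $\chi+\Psi'+\Psi'*\chi=0$. It is independent of $p$, and $\chi,\chi'$ are exponentially bounded. We have

$$
1+\mathcal Lh=\Big(1+\frac p{s-p}\Big)(1+\mathcal L\chi).
$$

For $r\ge0$ put $g_r=g(\cdot+r)$ and $\omega_r=g_r+\chi*g_r$. Since $\mathcal Lg_r(p)=\Psi(r)$,

$$
(g_r+h*g_r)(s)=\omega_r(s)+p\int_0^se^{p(s-q)}\omega_r(q)\,dq=c_p\Psi(r)e^{ps}-\int_0^\infty e^{-pq}\omega_r'(s+q)\,dq,\tag{21}
$$

where $c_p=p(1+\mathcal L\chi(p))=p+O_M(1)$. Both $\omega_r'(s)$ and $\omega_r''(s)$ are $O_M(p)$ times an exponential independent of $p$. Thus the last integral is $O_M(1)$ in $C^1[0,D+1]$, uniformly in $r$.

Set $\zeta(t)=\xi(t-D)$ and $Z(t)=\int_0^\infty\Psi(r)\zeta(t-r)\,dr$. Since $\phi(s,t)=\int_0^\infty g_r(s)\zeta(t-r)\,dr$, equation (21) gives, in $C^1[0,D+1]$,

$$
h(s)=c_pe^{ps}+O_M(1),\qquad F(s,t)=c_pe^{ps}Z(t)+O_M(1)\|w(t)\|.\tag{22}
$$

We choose

$$
\Delta=\frac{pD}{Mc_p}\,e^{-pD}.
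$$

For large $p$ this ensures $\underline D>0$, $b_1>2\overline D$ and $p\Delta\le1$.

*Step 2: regulation.* By (4),

$$
|v(0,t)|\le|z(0,t)|+O_M(p)\|w\|,\qquad\|v\|=O_M(p)(\|w\|+\|z\|).
$$

Equations (5), (6) and (22) then give

$$
\|P_1\|=O_M(p^2e^{pD})(\|w\|+|z(0,t)|),\qquad\|P_2\|=O_M(p^3e^{pD})(\|w\|+\|z\|).
$$

So $\|P_1\|\|P_2\|=O_M(p^5e^{2pD})W$. Since $\|z\|^2\le2N/b_1$, Lemma 1 gives the stated $\theta_0$.

*Step 3: leading terms of $P_1$ and $P_2$.* We have $\dot Z(t)=\zeta(t)+\int_0^\infty\Psi'(r)\zeta(t-r)\,dr$. The definition of $\Psi$, and (4) with $a=D$, give almost everywhere

$$
\dot Z(t+s)=M\mu(t)+O(1+Ms)|\xi|_t\quad(0\le s\le D),\qquad v(y,t)=(\dot Z-pZ)(t+Dy).\tag{23}
$$

The exponential terms of (22) contribute $c_pI(a,x)$ to $z^a$, where

$$
I(a,x)=e^{pax}Z(t)+a\int_0^xe^{pa(x-y)}v(y,t)\,dy.
$$

The remainders contribute $O_M(p)|\xi|_t$ to $P_1^a$ and $P_2^a$. With $\ell=Dx$, equation (23) and integration by parts give

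$$
\begin{aligned}
D\,\partial_aI(D,x)&=p\ell e^{p\ell}Z(t)+e^{p\ell}\int_0^\ell\big(1+p(\ell-s)\big)\frac d{ds}\big[e^{-ps}Z(t+s)\big]\,ds\\
&=\int_0^\ell e^{p(\ell-s)}\dot Z(t+s)\,ds.
\end{aligned}
$$

For $|a-D|\le\Delta$ we also have $\partial_a^2I=O_M(p^3e^{pD})|\xi|_t$. Therefore, uniformly in such $a$ and for almost every $t$,

$$
P_1^a=-c_pe^{pDx}\dot Z(t)+O_M(p^2)|\xi|_t,
$$

$$
P_2^a=-\frac{c_p}De^{pDx}\int_0^{Dx}e^{-ps}\dot Z(t+s)\,ds+O_M(p^4)|\xi|_t.
$$

Put $r=pD(1-x)$, and insert (23) and the value of $\Delta$. Once $p$ is large relative to $M$,

$$
\Delta P_2^a=-e^{-r}\mu+O(M^{-1})|\xi|_t,\qquad\int_0^{pD}\Big|\frac\Delta{pD}P_1^a+e^{-r}\mu\Big|\,dr=O(M^{-1})|\xi|_t.\tag{24}
$$

*Step 4: divergence.* Equations (10) and (24) give

$$
\xi(t)=(\beta-E)\mu+O(M^{-1})|\xi|_t,\qquad z=\xi(t-r/p)-(\beta-E)e^{-r}\mu+O(M^{-1})|\xi|_t.
$$

Since $1+x=2-r/(pD)$, for large $p$ we obtain

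$$
-\Delta\int_0^1(1+x)zP_1\,dx=2\Big\{\mu\int_0^{\eta p}e^{-r}\xi(t-r/p)\,dr-\frac12(\beta-E)\mu^2\Big\}+O(M^{-1})|\xi|_t^2.
$$

Fix $M$ so that the error coefficients are below $\eta$. Then (13) and (14) hold for all large $p$, with

$$
\varepsilon=\frac1p,\qquad\Gamma=\frac{2\theta b_1}{p\Delta^2(1+N)}.
$$

Also $N\le C|\xi|_t^2$, uniformly in $p$. Corollary 1 applies with $\theta_1=Cp\Delta^2$, which is of order $pe^{-2pD}$. ∎

**Remark 2.** Suppose $\hat D(0)=D$. Then (11) keeps $N(t)\le N(0)$ and gives regulation whenever $\theta N(0)<\theta_0$, however large $\theta$ is. So, for each plant in Theorems 1 and 2, the largest $L^2$ ball of regulated initial states centered at zero has radius of exact order $\theta^{-1/2}$ as $\theta\to\infty$. With adaptation switched off, the same initial estimate brings every state to zero in finite time.

**Remark 3.** Divergence does not depend on rough data. Condition (15) leaves freedom near $s=0$. Given $\hat D(0)$, adding a narrow bump there makes a smooth past satisfy the second equation of (10) at $t=0$, whose right side has modulus at most $1+O(\eta)$. Thus $\mathcal O$ contains $C^1$ data compatible with the boundary conditions.

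## 5 A finite-dimensional example

Consider $\dot X=AX+Bv(0,t)$, with the actuator of (2) and $A+BK$ Hurwitz. The design of [3], with the two-sided projection of [5], sets

$$
z(x,t)=v(x,t)-Ke^{A\hat Dx}X-\hat D\int_0^xKe^{A\hat D(x-y)}Bv(y,t)\,dy,
$$

imposes $z(1,t)=0$, and uses

$$
\dot{\hat D}=\theta\,\mathrm{Proj}_{[\underline D,\overline D]}\left\{-\frac{\int_0^1(1+x)z\,Ke^{A\hat Dx}\,dx\;(AX+Bv(0,t))}{1+X^{\mathsf T}\Pi X+b\int_0^1(1+x)z^2\,dx}\right\}.
$$

For suitable weights $\Pi,b$ and small $\theta$, this loop is globally stable and regulates the state [3, 5]. We define divergence as before, with $X$ in place of $u$.

**Theorem 3.** For every $D>0$ there are a controllable pair $(A,B)$ of order three, a gain $K$ with $A+BK$ Hurwitz, and bounds $0<\underline D<D<\overline D$ with the following property. For every $\Pi>0$ and $b>0$, the loop diverges beyond some $\theta_1$.

*Proof.* Take $G(r)=r_+^2e^{-r}$. Since $\mathcal LG=2/(s+1)^3$, Lemma 3 and Proposition 1 apply in Case II to $\kappa(r)=\gamma G'(r-D)$. Set

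$$
A_0=\begin{pmatrix}-1&1&0\\0&-1&1\\0&0&-1\end{pmatrix},\qquad B=\begin{pmatrix}0\\0\\1\end{pmatrix},\qquad K=(2M\gamma,\,0,\,1)(A_0-p\,\mathrm{Id}),\qquad A=A_0-BK.
$$

Then $g(r):=-Ke^{A_0r}B$ equals $p\Psi-\Psi'$, with $\Psi(r)=e^{-r}+M\gamma G(r)$. Put $\phi(s,t)=-Ke^{A_0s}X(t)$. Variation of constants gives $h(s)=-Ke^{As}B$ and $F(s,t)=-Ke^{As}X(t)$. So $z$ is given by (3), and the numerator in the update law is $\int_0^1(1+x)zP_1\,dx$ with $P_1$ from (5).

Since $\dot X=A_0X+B\zeta$, we may replace the second relation in (9) by

$$
X(t)=\int_0^\infty e^{A_0r}B\,\zeta(t-r)\,dr.
$$

By controllability, the bounded linear map from pasts to initial states is onto $\mathbb R^3\times L^\infty(0,1)$. It therefore maps the set (15) to an open set.

The last integral in (21) is now $O_M(e^{-r/2})$ in $C^1[0,D+1]$. Hence (22) holds with $|\xi|_t$ in place of $\|w(t)\|$, and Steps 3 and 4 of Section 4.5 apply. They give (13) and (14), with $\Gamma$ equal to $2\theta/(p\Delta^2)$ divided by the normalizing denominator. That denominator is at most $C(1+|\xi|_t^2)$, and only this constant depends on $\Pi$ and $b$.

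Finally, $G'(r)=(2r-r^2)e^{-r}$ is a linear combination of the entries of $e^{A_0r}B$. So $\mu(t)$ is a linear functional of $X(t)$, and the proof of Corollary 1 gives the result. ∎

## 6 Conclusion

The restriction on the adaptation gain in Lyapunov-based delay-adaptive control is needed even with an exact model, full-state measurement and a correct initial estimate. For the short-delay family, the bound of [1] has the right order in the kernel size. For the family with a prescribed delay, the admissible gain decays like $e^{-2pD}$ up to powers of $p$. Our proofs do not describe gains between $\theta_0$ and $\theta_1$, a true delay at the midpoint of its bounds, or long delays with wide uncertainty intervals.
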